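\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\Tr}{\mathsf{Tr}}
\newcommand{\nnz}{\mathsf{nnz}}
\newcommand{\iu}{\mathbf{i}}
\newcommand{\DK}{\mathtt{D}^2_K}
\newcommand{\Cor}{\mathcal{C}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\abs}[1]{\left| #1\right|}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\TS}{\textsc{RecursiveTensorSketch}\xspace}
\newcommand{\CS}{\textsc{CountSketch}\xspace}
\newcommand{\SumS}{\textsc{SumsetSketch}\xspace}
\newcommand{\GridS}{\textsc{GridSketch}\xspace}

\title{The SumsetSketch for Almost Relative Error Kernel Distance\\ on Unbounded Domains}
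\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an oblivious Euclidean sketch that preserves the squared Gaussian kernel distance between point sets up to a factor $1\pm\eps$ and an additive term $\alpha$, on all of $\R^d$. A point $x$ is sketched in expected time $O(\ell\,\nnz(x)+\frac{\ell^2}{\eps^2}\log\frac{\ell}{\eps})$, where $\ell=\log\frac1\alpha$. In high dimensions, earlier sketches with this guarantee took time polynomial either in the radius of the data or in $1/\alpha$. Even at constant radius, both terms improve on the high-dimensional bound of Phillips and Tai [RANDOM 2020]. The sketch tensors $O(\ell)$ small Fourier feature maps, whose frequencies are exactly Gaussian and can be applied in input sparsity time. The analysis uses hypercontractivity. We also remove the radius from the low-dimensional bound, and obtain radius-free results for other radial kernels, spectral approximation and kernel PCA.
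\end{abstract}

\section{Introduction}
The Gaussian kernel $K(x,y)=\exp(-\norm{x-y}^2)$ is an inner product $\inner{\phi(x)}{\phi(y)}$ in an infinite-dimensional Hilbert space. On a small data set $X$, one can work in that space through the Gram matrix $K_X$. On a large, distributed or streaming data set, one wants a short explicit vector $G(x)$ in place of $\phi(x)$. The map $G$ should be \emph{oblivious}, that is, drawn before the data is seen.

There are two standard ways to build such a map. Random Fourier features (RFFs)~\cite{RR07} sample the Fourier transform of $K$. They work everywhere in $\R^d$, but their error decays only polynomially in the number of samples. Taylor methods~\cite{AKK20,PT20} truncate the power series of $K$ and sketch the resulting tensors. Their truncation error decays exponentially, but only once the degree exceeds the squared radius of the data. That radius is measured in units of the bandwidth, so it is large whenever the kernel is used to resolve local structure. This paper gives one sketch with the advantages of both methods.

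\paragraph{Sketching the kernel distance.}
For finite nonempty $P,Q\subset\R^d$, the squared kernel distance, or squared maximum mean discrepancy~\cite{GBRSS12}, is
\[
\DK(P,Q)=\Big\lVert\frac1{|P|}\sum_{x\in P}\phi(x)-\frac1{|Q|}\sum_{x\in Q}\phi(x)\Big\rVert^2 .
\]
A map $G$ on points extends to sets by $F(X)=\frac1{|X|}\sum_{x\in X}G(x)$. Following Phillips and Tai~\cite{PT20}, we ask that for each $P$ and $Q$, with probability at least $9/10$,
\begin{equation}\label{eq:goal}
\abs{\norm{F(P)-F(Q)}^2-\DK(P,Q)}\le\eps\,\DK(P,Q)+\alpha .
\end{equation}
A final random projection always brings the output dimension to $O(1/\eps^2)$, so the quantity to minimize is the time to evaluate $G(x)$. Throughout, $\ell=\log_2(1/\alpha)$, and $\nnz(x)\le d$ is the number of nonzero coordinates of $x$.

Phillips and Tai achieve \eqref{eq:goal} for data of $L_\infty$ radius $L$ with their \textsc{GaussianSketch}, and for data of $L_2$ radius $R$ with their \textsc{GaussianSketchHD}. The running times, listed in Table~\ref{tab}, depend on truncation degrees $s_L$ and $s_R$. For $L,R\ge1$ these satisfy $s_L=\Omega(L^2+\ell/\log\ell)$ and $s_R=\Omega(R^2+\ell/\log\ell)$. In particular the high-dimensional bound is at least $R^4d+R^6/\eps^2$.

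\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
Sketch & Domain & Time per point for \eqref{eq:goal}\\
\midrule
RFFs~\cite{RR07} & $\R^d$ & $O(d/(\eps\alpha))$\\[2pt]
Fastfood~\cite{LSS13,MSW26} & $\R^d$ & $\tilde O(d+1/\alpha^2)$\\[2pt]
\textsc{GaussianSketch}~\cite{PT20} & $\norm{x}_\infty\le L$ & $O(s_L\,d+d^2\eps^{-2}\log(d/\eps))$\\[2pt]
\textsc{GaussianSketchHD}~\cite{PT20} & $\norm{x}_2\le R$ & $O(s_R^2\,d+s_R^3\eps^{-2}\log(s_R/\eps))$\\
\midrule
\SumS (Theorem~\ref{thm:main}) & $\R^d$ & $O(\ell\,\nnz(x)+\ell^2\eps^{-2}\log(\ell/\eps))$ expected\\[2pt]
\GridS (Theorem~\ref{thm:low}) & $\R^d$ & $O(\ell\,d+d^2\eps^{-2}\log(d/\eps))$\\
\bottomrule
\end{tabular}
\caption{Oblivious sketches for the kernel distance. The first row uses that the estimate from one frequency has variance at most $4\DK(P,Q)$. The second uses additive error $\alpha$.}\label{tab}
\end{table}

\paragraph{Our Results.}
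Our main result (Theorem~\ref{thm:main}) is that a new sketch, the \SumS, achieves \eqref{eq:goal} for arbitrary $P,Q\subset\R^d$ in expected time
\[
O\Big(\nnz(x)\log\frac1\alpha+\frac{\log^2(1/\alpha)}{\eps^2}\log\frac{\log(1/\alpha)}{\eps}\Big)
\]
per point. The estimate is exactly unbiased. Nothing depends on the radius or on the number of points. Up to logarithmic factors in $1/\alpha$ and $1/\eps$, this is the time to read $x$ and write $1/\eps^2$ coordinates. The bound is new even for $R=1$, where it saves a factor $\ell^{1-o(1)}$ in each term of the \textsc{GaussianSketchHD} bound.

There are two ideas. First, we draw $s=O(\ell)$ independent lists of $N=O(\ell/\eps^2)$ Gaussian frequencies, and use \emph{all} $N^s$ normalized sums of one frequency from each list. The resulting Fourier feature vector is a tensor product of $s$ short vectors, so it can be compressed without being written down. Plain RFFs are slow because most of $\DK(P,Q)$ may come from a set of frequencies of measure about $\alpha$. Two sums that share $k$ summands have correlation only $k/s$, and hypercontractivity shows that this inflates second moments by at most $\alpha^{-O(k/s)}=2^{O(k)}$. Pairs sharing $k$ summands are rare enough to pay for this.

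Second, independent frequencies would cost $N\cdot\nnz(x)$ time per list. We construct a random $N\times d$ matrix whose rows are exactly Gaussian and which can be applied in expected time $O(\nnz(x)+N\log N)$. Its rows are dependent, but they average smoothed functions and plane waves with variance $O(1/N)$. This is enough for the first argument.

When $d<\ell$, the low-dimensional bound of~\cite{PT20} has a smaller coefficient of $1/\eps^2$. For that range we give a simpler companion, the \GridS, which keeps this coefficient and also needs no radius (Theorem~\ref{thm:low}). For constant $d$ and $L$, its other term $\ell d$ exceeds $s_Ld$ by a factor $\log\ell$.

\paragraph{Implications.}
The statistic of the kernel two-sample test can be approximated in near input sparsity time, in any dimension and at any bandwidth. Since all bandwidths cost the same, \eqref{eq:goal} extends to mixtures of Gaussians such as the Laplace, Mat\'ern and Cauchy kernels (Section~\ref{sec:ext}). Appendix~\ref{sec:pca} gives an oblivious spectral approximation of $K_X$. It also solves almost relative error rank-$k$ kernel PCA on $n$ points in time $O(\nnz(X)\log\frac n\alpha)+n\cdot\mathsf{poly}(k,\frac1\eps,\log\frac n\alpha)$. For $\alpha\le1/n$ this is the input sparsity bound asked for in~\cite{PT20}, and it holds without their bounded domain.

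\subsection{Comparison to Other Work on Kernel Sketches}

\paragraph{Polynomial expansions.}
Ahle \emph{et al.}~\cite{AKK20} introduced the tensor sketch that we use. They also derived an oblivious spectral approximation of $K_X+\lambda I$, whose running time has a factor $(R^2+\log\frac{n}{\eps\lambda})^6$. Later sketches~\cite{SWYZ21}, Gegenbauer features~\cite{HZA22} and data-dependent samplers~\cite{WZ20,WZ22} improve on this in various regimes. All of these bounds depend on the radius.

\paragraph{Fourier features with relative error.}
RFFs preserve the Gaussian kernel distance between two single points with relative error~\cite{CP17,CJWW23,DD26}. These results do not cover sets, where much more cancellation is possible. Reweighted RFFs give spectral approximations at a cost that depends on the radius and is exponential in $d$~\cite{AKM17}. The closest radius-free result we know is due to Erd\'elyi, Musco and Musco~\cite{EMM20}. It is for $d=1$, and they expect an extension to be exponential in $d$. Theorem~\ref{thm:spectral} is radius-free in every dimension. Its time is quadratic in the statistical dimension, while that of~\cite{AKK20} is linear, so for spectral approximation at small radius the two are incomparable.

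\paragraph{Fast Fourier features with additive error.}
Wagner~\cite{Wag26}, building on~\cite{BRS11}, uses a first layer of Fourier features to reduce the effect of the diameter on kernel density estimates. Mahabadi, Silwal and Wagner~\cite{MSW26} recently showed that Fastfood~\cite{LSS13} attains additive error $\eps$ in time $\tilde O(d+1/\eps^2)$ at any diameter. For $\alpha$ inverse polynomial in $d/\eps$, we obtain the stronger guarantee \eqref{eq:goal} in the same time up to logarithmic factors. They prove nearly subgaussian tails, whereas we bound only the variance.

\paragraph{Kernel PCA.}
Musco and Woodruff~\cite{MW17} solve kernel PCA at any radius in time $O(\nnz(X))+\tilde O(n^{\omega+1.5}(k/(\sigma_{k+1}\eps^2))^{\omega-1.5})$. Here $\sigma_{k+1}$ is the $(k+1)$st eigenvalue of $K_X$ and $\omega$ is the matrix multiplication exponent. They ask for linear dependence on $n$ and none on $\sigma_{k+1}$. For the Gaussian kernel, Theorem~\ref{thm:pca} with $\alpha\le\eps\sigma_{k+1}$ achieves both up to polylogarithmic factors.

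\section{The SumsetSketch and its Properties}
We work in the real RAM, with unit cost for floor, $\exp$, $\sin$ and $\cos$. As in~\cite{PT20}, a sketch is drawn once and we count the time to evaluate it. Expected times are over this draw. We write $\iu=\sqrt{-1}$, and $C$ denotes a large enough absolute constant that may change between statements. Constants are not optimized. Norms of functions on $\R^d$ are taken under the standard Gaussian measure.

\paragraph{Linear sketches.}
Say that a random real linear map $S$ has \emph{spread} $\eta$ if, for all $v$,
\[
\E\norm{Sv}^2=\norm v^2\qquad\text{and}\qquad \E\norm{Sv}^4\le e^{\eta}\norm v^4 .
\]

\begin{lemma}[\cite{CCF02,TZ12}; {\cite[Section 4.1]{AKK20}}]\label{lem:ts}
A \CS with $m$ rows, which adds each coordinate with a random sign to a random bucket using $4$-wise independent choices, has spread $2/m$. There is a constant $c_0$ such that for $m\ge c_0k$, the \TS $T:(\R^n)^{\otimes k}\to\R^m$ has spread $c_0k/m$. The vector $T(u_1\otimes\cdots\otimes u_k)$ can be computed from $u_1,\dots,u_k$ in time $O(km\log m+kn)$.
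\end{lemma}

Spreads add when independent maps are composed. If $S$ has spread $\eta$ then so does $S\otimes I$: we have $\norm{(S\otimes I)v}^2=\sum_i\norm{Sv_i}^2$ over the slices $v_i$ of $v$, and the triangle inequality in $L^2$ applies to this sum. Hence spreads also add under tensor products of independent maps. Splitting into real and imaginary parts shows in the same way that the bounds hold for complex $v$. The algorithm for $T$ consists of linear maps and convolutions, so it also accepts complex factors.

\paragraph{Gaussian strata.}
Let $N\ge2$ be a power of two. Cut $\R$ into consecutive intervals $I_1,\dots,I_N$ of Gaussian measure $1/N$, and let $\gamma_i$ be the standard Gaussian conditioned on $I_i$. In the spirit of mixture methods for normal sampling~\cite{MMB64}, we split each $\gamma_i$ into a simple part and a rare remainder.

\begin{lemma}\label{lem:strata}
Let $u$ be uniform on $[-1,1]$. There are polynomials $A_i$ of degree at most two, numbers $p_i\in[0,1]$ and distributions $\nu_i$ such that
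\[
\gamma_i=(1-p_i)\,\mathrm{Law}(A_i(u))+p_i\,\nu_i\quad\text{for all }i,\qquad\text{and}\qquad\sum_{i=1}^Np_i=O(1).
\]
\end{lemma}
\begin{proof}
By symmetry assume $I_i\subset[0,\infty)$, and put $r=N-i$. If $r\le2$, take $p_i=1$ and $A_i=0$. Otherwise let $I_i$ have endpoints $c-b$ and $q=c+b$. The Gaussian measure of $(q,\infty)$ is $r/N$, so the standard tail bounds give
\[
\frac{e^{-q^2/2}}{\sqrt{2\pi}}\ge\max\{q,\sqrt{2/\pi}\}\,\frac rN\ge\frac{1+q}3\cdot\frac rN .
\]
Also $1/N\ge2b\,e^{-q^2/2}/\sqrt{2\pi}$. Hence $\eta:=b(1+c)\le\frac3{2r}\le\frac12$.

Write points of $I_i$ as $c+bv$ with $v\in[-1,1]$. Under $\gamma_i$, the density of $v$ is proportional to $\exp(-cbv-b^2v^2/2)$, so it equals $\frac12(1-cbv+O(\eta^2))$. On the other hand, $v(u)=u-\frac{cb}2(1-u^2)$ is an increasing bijection of $[-1,1]$, with derivative $1+cbu\in[\frac12,\frac32]$ and $|v(u)-u|\le\eta/2$. The density of $v(u)$ is therefore
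\[
\frac1{2(1+cbu)}=\frac12\big(1-cbv+O(\eta^2)\big),
\]
and it is at least $1/3$. So the first density is everywhere at least $1-C/r^2$ times the second. Take $A_i(u)=c+b\,v(u)$ and $p_i=\min\{1,C/r^2\}$, and let $\nu_i$ be the normalized remainder. Finally, $\sum_r r^{-2}$ converges.
\end{proof}

\paragraph{The frequency matrix.}
We define a random $N\times d$ matrix $\Omega$, with rows $\omega_j$ indexed by the group $\Gamma=\mathbb F_2^{\log_2N}$. First draw a \emph{seed} $\zeta$. It consists of a uniform bijection $\pi:\Gamma\to[N]$ and independent uniform unit vectors $\xi_1,\dots,\xi_N\in\R^3$. Given $\zeta$, draw each column $V=(V_j)_{j\in\Gamma}$ independently, as follows.
\begin{enumerate}
\item Draw a uniform unit vector $\tau\in\R^3$ and a uniform shift $h\in\Gamma$.
\item For each $i\in[N]$ set $Y_i=A_i(\inner{\tau}{\xi_i})$. Then, independently with probability $p_i$, replace $Y_i$ by a fresh sample from $\nu_i$.
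\item Set $V_j=Y_{\pi(j+h)}$.
\end{enumerate}

\begin{lemma}\label{lem:matrix}
\begin{enumerate}
\item[(a)] Given $\zeta$, the columns of $\Omega$ are i.i.d., each entry is $N(0,1)$, and the law of $(V_j,V_{j+t})$ does not depend on $j$. In particular, each row is $N(0,I_d)$.
\item[(b)] Without conditioning on $\zeta$, a single column is a uniformly random arrangement of independent variables $Y_i\sim\gamma_i$, $i\in[N]$.
\item[(c)] $\Omega$ has a representation of expected size $O(d+N)$, from which $\Omega x$ can be computed in expected time $O(\nnz(x)+N\log N)$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Archimedes' theorem, the inner product of a uniform unit vector in $\R^3$ with a fixed unit vector is uniform on $[-1,1]$.

For (a), fix $\zeta$. Each $\inner\tau{\xi_i}$ is uniform, so $Y_i\sim\gamma_i$ by Lemma~\ref{lem:strata}. The index $\pi(j+h)$ is uniform and independent of $Y$, so $V_j\sim N(0,1)$. Translating $j$ amounts to translating the uniform shift $h$.

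For (b), fix $\tau$ instead. The $\inner\tau{\xi_i}$ are now independent and uniform, and $j\mapsto\pi(j+h)$ is a uniform bijection independent of $Y$.

For (c), write $A_i(\inner\tau{\xi_i})=\sum_{r=1}^{10}A_{i,r}\,\mu_r(\tau)$, where the $\mu_r$ are the monomials of degree at most two in three variables. Let $\tau_a,h_a$ belong to column $a$. Without the replacements, $(\Omega x)_j$ would be
\[
\sum_{r=1}^{10}\sum_{h\in\Gamma}A_{\pi(j+h),r}\,X_r(h),\qquad\text{where }X_r(h)=\sum_{a:\,h_a=h}\mu_r(\tau_a)\,x_a .
\]
The arrays $X_r$ take time $O(\nnz(x)+N)$. The ten convolutions over $\Gamma$ take time $O(N\log N)$ by the Walsh--Hadamard transform. The replacements form a sparse correction matrix with $\sum_ip_i=O(1)$ expected entries per column, which we store and apply directly.
\end{proof}

By (b), each column on its own is a column of a Latin hypercube sample~\cite{MBC79}. The columns are dependent through $\zeta$, and this is what permits hashing followed by convolution, as in~\cite{Pag13}. The representation can be drawn with $O(d+N)$ expected samples from explicit one-dimensional distributions, by jumping from each replaced index to the next.

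\paragraph{The SumsetSketch.}
The family $\SumS_{s,N,m}$ is defined as follows. Draw independent frequency matrices $\Omega_1,\dots,\Omega_s$, each with its own seed. Define $z^{(l)}_x\in\mathbb C^N$ by
\[
(z_x^{(l)})_j=N^{-1/2}\exp\big(\iu\sqrt{2/s}\,(\Omega_lx)_j\big).
\]
Draw a \TS $T:(\R^N)^{\otimes s}\to\R^N$ and a \CS $S:\R^N\to\R^m$, and set
\[
G(x)=S\,T\big(z^{(1)}_x\otimes\cdots\otimes z_x^{(s)}\big)\in\mathbb C^m\cong\R^{2m}.
\]
For $c_0s\le N$ and $m\le N$, Lemmas~\ref{lem:ts} and~\ref{lem:matrix} give expected evaluation time
\begin{equation}\label{eq:time}
O(s\,\nnz(x)+sN\log N).
\end{equation}

\paragraph{The GridSketch.}
In low dimensions we keep the coordinatewise tensor product of~\cite{PT20}. We replace their Taylor coefficients by Gaussian windows on a grid, as used in nonuniform FFTs~\cite{DR93}. For an integer $B\ge1$ and $t\in\R$, let $y_t\in\R^{\mathbb Z}$ have entries
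\[
(y_t)_j=\Big(\frac4{\pi B}\Big)^{1/4}\exp\big(-2(t-j/\sqrt B)^2\big)\quad\text{if }|t-j/\sqrt B|\le\sqrt B,
\]
and $0$ otherwise. At most $2B+1$ entries are nonzero. A map in $\GridS_{B,m}$ is
\[
G(x)=T(S_1y_{x_1}\otimes\cdots\otimes S_dy_{x_d}),
\]
where the $S_a$ are independent \CS maps with $m$ rows, and $T:(\R^m)^{\otimes d}\to\R^m$ is a \TS.

To hash the index set $\mathbb Z$, send $j$ to $\theta_0+\theta_1j+\theta_2j^2+\theta_3j^3\bmod1$, with independent uniform $\theta_i\in[0,1)$. Then cut $[0,1)$ into $2m$ equal parts to obtain a bucket and a sign. These choices are $4$-wise independent, because a nonsingular integer (Vandermonde) matrix preserves the uniform measure on the torus.

\subsection{Concentration Bounds for One Frequency Matrix}
Let $H_0,H_1,\dots$ be the orthonormal Hermite polynomials. For $\theta\in[0,1]$ let
\[
(U_\theta f)(y)=\E f\big(\theta y+\sqrt{1-\theta^2}\,g\big),\qquad g\sim N(0,I_d).
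\]
The operator $U_\theta$ multiplies $\prod_aH_{r_a}(y_a)$ by $\theta^{\sum_ar_a}$, and $U_\theta U_{\theta'}=U_{\theta\theta'}$. Nelson's hypercontractivity theorem~\cite{Nel73} (see also~\cite[Chapter 11]{OD14}) states that $\norm{U_\theta f}_q\le\norm f_p$ whenever $1<p\le q$ and $\theta^2\le\frac{p-1}{q-1}$. We use two consequences:
\begin{equation}\label{eq:hyper}
\norm{U_\theta f}_2\le\norm f_{1+\theta^2},\qquad\qquad\norm{H_r}_4\le3^{r/2}.
\end{equation}

We first show that two random entries of one column are almost uncorrelated, even given the seed. Let $t$ be uniform in $\Gamma$ and independent of $\Omega$. For $\varphi,\psi:\R\to\mathbb C$ define the random variable
\[
\Cor(\varphi,\psi)=\E\big[\varphi(V_0)\overline{\psi(V_t)}\;\big|\;\zeta,t\big].
\]

\begin{lemma}\label{lem:column}
If $\varphi,\psi\in L^4$ have Gaussian mean zero, then $|\Cor(\varphi,\psi)|\le\norm\varphi_2\norm\psi_2$, and
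\[
0\le\E\,\Cor(\varphi,\varphi)\le\frac{\norm\varphi_2^2}N,\qquad\qquad\E|\Cor(\varphi,\psi)|^2\le\frac{48}N\norm\varphi_4^2\norm\psi_4^2 .
\]
\end{lemma}
\begin{proof}
The first claim is Cauchy--Schwarz together with Lemma~\ref{lem:matrix}(a). For $k\in\Gamma$, let $\hat\varphi(k)=\frac1N\sum_j(-1)^{\inner kj}\varphi(V_j)$. By Lemma~\ref{lem:matrix}(a), $\Cor(\varphi,\psi)$ is the conditional expectation of
\begin{equation}\label{eq:auto}
\frac1N\sum_j\varphi(V_j)\overline{\psi(V_{j+t})}=\sum_k(-1)^{\inner kt}\hat\varphi(k)\overline{\hat\psi(k)} .
\end{equation}
Averaging over $t$ and using Lemma~\ref{lem:matrix}(b),
\[
\E\,\Cor(\varphi,\varphi)=\E|\hat\varphi(0)|^2=N^{-2}\sum_i\Var[\varphi(Y_i)]\le\norm\varphi_2^2/N .
\]
Jensen's inequality and Parseval's identity, applied to \eqref{eq:auto}, give $\E|\Cor(\varphi,\psi)|^2\le\sum_k\E\big[|\hat\varphi(k)|^2|\hat\psi(k)|^2\big]$. By Cauchy--Schwarz it remains to show, for every $k$, that
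\[
\E|N\hat\varphi(k)|^4\le48N^2\norm\varphi_4^4 .
\]
Independent centered complex variables satisfy $\E|\sum_iX_i|^4\le3(\sum_i\norm{X_i}_4^2)^2$, since only terms with paired indices survive the expansion.

For $k=0$, apply this to $X_i=\varphi(Y_i)-\E\varphi(Y_i)$. These sum to $N\hat\varphi(0)$, because the means sum to zero. The resulting bound is at most $3N\sum_i\E|X_i|^4\le48N\sum_i\E|\varphi(Y_i)|^4=48N^2\norm\varphi_4^4$.

For $k\ne0$, fix $j_0$ with $\inner k{j_0}=1$. Then $N\hat\varphi(k)$ is the sum of the differences $\varphi(V_j)-\varphi(V_{j+j_0})$ over all $j$ with $\inner kj=0$. By Lemma~\ref{lem:matrix}(b), swapping entries within these disjoint pairs preserves the law of $V$. So we may multiply the differences by independent random signs. Taking the expectation over the signs first,
\[
\E|N\hat\varphi(k)|^4\le3\,\E\Big(2\sum_{j\in\Gamma}|\varphi(V_j)|^2\Big)^2\le12N^2\norm\varphi_4^4 .\qedhere
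\]
\end{proof}

Next we pass from one column to all $d$ columns, with no loss in $d$. The error of $\Omega$ as an integration rule is
\[
\Err f=\frac1N\sum_{j\in\Gamma}f(\omega_j)-\E f(g),\qquad g\sim N(0,I_d).
\]
Since the rows are Gaussian, $\Err$ is a bounded linear operator from $L^2$ to centered square-integrable random variables. From now on, $\rho=1/\sqrt6$.

\begin{lemma}\label{lem:rule}
For every real $f\in L^2$, and every plane wave $e_u(y)=e^{\iu\inner uy}$ with $u\in\R^d$,
\[
\text{(a)}\quad\E|\Err U_\rho f|^2\le\frac{48}N\norm f_2^2,\qquad\qquad\text{(b)}\quad\E|\Err e_u|^2\le\frac{576}N .
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:matrix}(a), every $f\in L^2$ satisfies
\begin{equation}\label{eq:pair}
\E|\Err f|^2=\E\big[f(\omega_0)\overline{f(\omega_t)}\big]-|\E f(g)|^2 .
\end{equation}
Moreover, given $(\zeta,t)$, the $d$ coordinate pairs of $(\omega_0,\omega_t)$ are independent copies of $(V_0,V_t)$.

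(a) By density we may assume that $f$ is a polynomial. Consider the random infinite matrix $M=(\rho^{r+r'}\Cor(H_r,H_{r'}))_{r,r'\ge1}$. Lemma~\ref{lem:column} and \eqref{eq:hyper} give $\norm M_{\mathrm{op}}\le1$ and
\[
\E\norm M_{\mathrm{op}}^2\le\E\norm M_F^2\le\frac{48}N\Big(\sum_{r\ge1}\rho^{2r}3^r\Big)^2=\frac{48}N .
\]
For $J\subseteq[d]$, let $f_J$ be the vector of coefficients of $f$ on the products $\prod_aH_{r_a}(y_a)$ with $\{a:r_a\ge1\}=J$. Two products with different sets $J$ contribute nothing to \eqref{eq:pair}, because a coordinate lying in just one of the sets gives a factor of conditional mean zero. Therefore
\[
\E|\Err U_\rho f|^2=\sum_{J\ne\emptyset}\E\inner{f_J}{M^{\otimes|J|}f_J}.
\]
A term with $|J|=1$ is at most $\norm{f_J}^2/N$, by the bound on $\E\,\Cor(\varphi,\varphi)$. For $|J|\ge2$ we have $\norm{M^{\otimes|J|}}_{\mathrm{op}}\le\norm M_{\mathrm{op}}^2$, so the term is at most $48\norm{f_J}^2/N$. Summing over $J$ proves (a).

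(b) Let $\varphi_a(y)=e^{\iu u_ay}-e^{-u_a^2/2}$, $q_a=e^{-u_a^2}$ and $\Cor_a=\Cor(\varphi_a,\varphi_a)$. Then $\norm{\varphi_a}_2^2=1-q_a$. For independent standard normals $g,g'$, Jensen's inequality gives
\[
\norm{\varphi_a}_4^4\le\E|e^{\iu u_ag}-e^{\iu u_ag'}|^4=6-8q_a+2q_a^4=2(1-q_a)^2(3+2q_a+q_a^2)\le12(1-q_a)^2 .
\]
Lemma~\ref{lem:column} now yields
\[
|\Cor_a|\le1-q_a,\qquad|\E\,\Cor_a|\le\frac{1-q_a}N,\qquad\E|\Cor_a|^2\le\frac{576}N(1-q_a)^2 .
\]
Hence $|\E\prod_{a\in J}\Cor_a|\le\frac{576}N\prod_{a\in J}(1-q_a)$ for every nonempty $J$. For $|J|\ge2$, this uses Cauchy--Schwarz on two factors and the first bound on the rest. By \eqref{eq:pair},
\[
\E|\Err e_u|^2=\E\prod_a(q_a+\Cor_a)-\prod_aq_a\le\frac{576}N\sum_{J\subseteq[d]}\prod_{a\in J}(1-q_a)\prod_{a\notin J}q_a=\frac{576}N .\qedhere
\]
\end{proof}

\subsection{Concentration Bounds for the SumsetSketch}
Fix a finite list $X$ of points in $\R^d$, real weights $w=(w_x)_{x\in X}$, and $\alpha\in(0,1]$. Put
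\[
\Delta=w^TK_Xw,\qquad W=\norm w_1^2,\qquad\bar\Delta=\max\{\Delta,\alpha W\}.
\]
The next lemma is where relative error appears. Its proof combines Hoeffding's decomposition~\cite{Hoe48} with the use of hypercontractivity familiar from small-set expansion~\cite[Chapter 9]{OD14}.

\begin{lemma}\label{lem:sumset}
For every $s\ge1$, the vector $v=\sum_{x\in X}w_x\,z_x^{(1)}\otimes\cdots\otimes z_x^{(s)}$ satisfies
\[
\E\norm v^2=\Delta\qquad\text{and}\qquad\Var\big[\norm v^2\big]\le\bigg(\Big(1+\frac{576\,\alpha^{-12/s}}N\Big)^s-1\bigg)\bar\Delta^2 .
\]
\end{lemma}
\begin{proof}
Let $f(y)=|\sum_xw_xe^{\iu\sqrt2\inner yx}|^2$. Then $0\le f\le W$. Also $\E f(g)=\Delta$, since $\E e^{\iu\sqrt2\inner g{x-x'}}=K(x,x')$. If $\omega_{l,j}$ denotes row $j$ of $\Omega_l$, then
\[
\norm v^2=\frac1{N^s}\sum_{j_1,\dots,j_s}f\Big(\frac{\omega_{1,j_1}+\cdots+\omega_{s,j_s}}{\sqrt s}\Big).
\]
The average over $j_l$ equals the Gaussian expectation in the $l$th variable plus $\Err_l$, the error operator of $\Omega_l$. Expanding in all $s$ variables gives $\norm v^2=\Delta+\sum_{\emptyset\ne J\subseteq[s]}Z_J$, where for $|J|=k$,
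\[
Z_J=\Big(\bigotimes_{l\in J}\Err_l\Big)f_k,\qquad f_k(y_1,\dots,y_k)=\big(U_{\sqrt{k/s}}f\big)\Big(\frac{y_1+\cdots+y_k}{\sqrt k}\Big).
\]
The variable $Z_J$ depends only on the $\Omega_l$ with $l\in J$, and its expectation over any one of them is zero. So the $Z_J$ are centered and pairwise orthogonal. By the binomial theorem, it suffices to prove
\begin{equation}\label{eq:term}
\E Z_J^2\le(576/N)^k\,\alpha^{-12k/s}\,\bar\Delta^2 .
\end{equation}

\emph{Case $6k\le s$.} Let $\theta=\sqrt{6k/s}\le1$ and $\tilde f(y_1,\dots,y_k)=(U_\theta f)((y_1+\cdots+y_k)/\sqrt k)$. Since $\rho\theta=\sqrt{k/s}$, applying $U_\rho$ in each variable turns $\tilde f$ into $f_k$. Thus $Z_J=(\bigotimes_{l\in J}\Err_lU_\rho)\tilde f$. The $\Omega_l$ are independent, so this is a tensor product of operators between Hilbert spaces, and its norm is the product of their norms. Lemma~\ref{lem:rule}(a) and \eqref{eq:hyper} give
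\[
\E Z_J^2\le(48/N)^k\norm{U_\theta f}_2^2\le(48/N)^k\norm f_{1+\theta^2}^2 .
\]
Now $\E f(g)^{1+\theta^2}\le W^{\theta^2}\Delta\le\alpha^{-\theta^2}\bar\Delta^{1+\theta^2}$. Hence $\norm f^2_{1+\theta^2}\le\alpha^{-2\theta^2}\bar\Delta^2=\alpha^{-12k/s}\bar\Delta^2$, which proves \eqref{eq:term}.

\emph{Case $6k>s$.} Expanding $f$ into plane waves,
\[
Z_J=\sum_{x,x'\in X}w_xw_{x'}\,K(x,x')^{1-k/s}\prod_{l\in J}\Err_l\,e_{\sqrt{2/s}\,(x-x')} .
\]
By independence and Lemma~\ref{lem:rule}(b), each product has $L^2$ norm at most $(576/N)^{k/2}$. The triangle inequality gives $\E Z_J^2\le(576/N)^kW^2$. Finally $W^2\le\alpha^{-2}\bar\Delta^2\le\alpha^{-12k/s}\bar\Delta^2$, because $12k/s>2$.
\end{proof}

\begin{lemma}\label{lem:var}
Let $\eps,\alpha\in(0,1]$ and $s\ge1$. Let $N$ be the least power of two that is at least $Cs\alpha^{-12/s}/\eps^2$, let $m=\lceil C/\eps^2\rceil$, and draw $G$ from $\SumS_{s,N,m}$. Then for all $X$ and $w$,
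\[
\E\Big\lVert\sum_{x\in X}w_xG(x)\Big\rVert^2=\Delta\qquad\text{and}\qquad\Var\bigg[\Big\lVert\sum_{x\in X}w_xG(x)\Big\rVert^2\bigg]\le\eps^2\bar\Delta^2 .
\]
\end{lemma}
\begin{proof}
The sum equals $STv$, with $v$ as in Lemma~\ref{lem:sumset}. The map $ST$ is independent of $v$ and has spread $\eta=c_0s/N+2/m$. This gives the mean. With $\eta'=576\,s\alpha^{-12/s}/N$, the variance is at most
\[
e^\eta\,\E\norm v^4-\Delta^2\le(e^\eta-1)\Delta^2+e^\eta(e^{\eta'}-1)\bar\Delta^2\le(e^{\eta+\eta'}-1)\bar\Delta^2 .
\]
For large $C$ we have $\eta+\eta'\le\eps^2/2$, and so $e^{\eta+\eta'}-1\le\eps^2$.
\end{proof}

\subsection{Truncation Bounds for the GridSketch}
\begin{lemma}\label{lem:grid}
For all $t,t'\in\R$, we have $|\inner{y_t}{y_{t'}}-e^{-(t-t')^2}|\le Ce^{-B}$.
\end{lemma}
\begin{proof}
Let $\bar y_t$ be $y_t$ without the cutoff, and let $c=(t+t')/2$. Completing the square and applying Poisson summation,
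\[
\inner{\bar y_t}{\bar y_{t'}}=e^{-(t-t')^2}\frac2{\sqrt{\pi B}}\sum_{j\in\mathbb Z}e^{-4(c-j/\sqrt B)^2}=e^{-(t-t')^2}\sum_{k\in\mathbb Z}e^{-\pi^2k^2B/4}\cos(2\pi kc\sqrt B).
\]
The terms with $k\ne0$ contribute $O(e^{-B})$. In particular $\norm{\bar y_t}=O(1)$. Every discarded index has $(t-j/\sqrt B)^2>B$, so
\[
\norm{\bar y_t-y_t}^2\le e^{-2B}\frac2{\sqrt{\pi B}}\sum_{j\in\mathbb Z}e^{-2(t-j/\sqrt B)^2}=O(e^{-2B}).
\]
The claim follows by Cauchy--Schwarz.
\end{proof}

\section{Application to the Kernel Distance on All of $\R^d$}
Given $P$ and $Q$, let $X$ list the points of $P$ followed by those of $Q$. Give the former weight $1/|P|$ and the latter weight $-1/|Q|$. Then
\begin{equation}\label{eq:weights}
w^TK_Xw=\DK(P,Q),\qquad\norm w_1^2=4,\qquad\sum_{x\in X}w_xG(x)=F(P)-F(Q).
\end{equation}

\begin{theorem}\label{thm:main}
Let $\eps,\alpha\in(0,1/2]$ and $s=\lceil12\ln(1/\alpha)\rceil$. Draw $G$ from $\SumS_{s,N,m}$ with suitable $N=\Theta(s/\eps^2)$ and $m=\Theta(1/\eps^2)$, and let $F(X)=\frac1{|X|}\sum_{x\in X}G(x)$. For any finite nonempty $P,Q\subset\R^d$, we have $\E\norm{F(P)-F(Q)}^2=\DK(P,Q)$, and with probability at least $9/10$,
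\[
\abs{\norm{F(P)-F(Q)}^2-\DK(P,Q)}\le\eps\,\DK(P,Q)+\eps\alpha .
\]
In particular \eqref{eq:goal} holds. For every $x\in\R^d$, the vector $G(x)\in\R^{2m}$ is computed in expected time
\[
O\Big(s\,\nnz(x)+\frac{s^2}{\eps^2}\log\frac s\eps\Big).
\]
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:var} with $\eps/13$ in place of $\eps$. Since $\alpha^{-12/s}\le e$, this gives $N=\Theta(s/\eps^2)$. By \eqref{eq:weights}, the estimate is unbiased and its standard deviation is at most $\frac{4\eps}{13}(\DK(P,Q)+\alpha)$. Chebyshev's inequality bounds the failure probability by $16/169<1/10$. The running time is \eqref{eq:time}.
\end{proof}

Lemma~\ref{lem:var} allows any $s$. For a constant $c>0$, the choice $s=\lceil12/c\rceil$ gives the same guarantee in expected time $O(\nnz(x)+\alpha^{-c}\eps^{-2}\log\frac1{\eps\alpha})$, with no logarithm multiplying the input size.

\paragraph{Using the GridSketch for low dimensions.}
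When $d<\log(1/\alpha)$, it is cheaper to tensor over the coordinates.

\begin{theorem}\label{thm:low}
Let $\eps,\alpha\in(0,1/2]$, and draw $G$ from $\GridS_{B,m}$ with $B=\lceil\ln(Cd/\alpha)\rceil$ and $m=\lceil Cd/\eps^2\rceil$. For any finite nonempty $P,Q\subset\R^d$, \eqref{eq:goal} holds with probability at least $9/10$. The vector $G(x)$ is computed in time $O(d\log\frac1\alpha+\frac{d^2}{\eps^2}\log\frac d\eps)$.
\end{theorem}
\begin{proof}
Let $v=\sum_{x\in X}w_x\,y_{x_1}\otimes\cdots\otimes y_{x_d}$. By Lemma~\ref{lem:grid}, each product $\prod_a\inner{y_{x_a}}{y_{x'_a}}$ is within $(1+O(e^{-B}))^d-1\le\alpha/8$ of $K(x,x')$. Hence $|\norm v^2-\DK(P,Q)|\le\alpha/2$ by \eqref{eq:weights}.

The map $T(S_1\otimes\cdots\otimes S_d)$ sends $v$ to $F(P)-F(Q)$, and has spread $(c_0+2)d/m\le\eps^2/20$. By Chebyshev's inequality, $\norm{F(P)-F(Q)}^2$ is within $\eps\norm v^2$ of $\norm v^2$ with probability at least $9/10$. The two bounds together give \eqref{eq:goal}. The running time is $O(dB+dm\log m)$.
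\end{proof}

\section{Extensions and Consequences for Data Analysis}\label{sec:ext}
The median of $O(\log\frac1\delta)$ independent estimates fails with probability at most $\delta$. The sum $\sum_{x\in X}G(x)$ can be maintained under insertions and deletions and merged across machines, with no advance knowledge of where the data lies.

\subsection{Two-Sample Tests and Density Queries}
The kernel two-sample test~\cite{GBRSS12} on $n$ points compares $\DK(P,Q)$ with a threshold, typically of order $1/n$. Take $\eps$ constant and $\alpha=n^{-c}$ for any constant $c$. Theorem~\ref{thm:main} then estimates the statistic in expected time $O(\nnz(X)\log n+n\log^2n\log\log n)$. The near-linear bounds for this task in~\cite{PT20} assume constant diameter. Ours holds for all data and all bandwidths.

The case $s=\alpha=1$ of Lemma~\ref{lem:var} is also useful. Apply it to both terms of
\[
\inner{F(P)}{G(y)}=\tfrac14\big(\norm{F(P)+G(y)}^2-\norm{F(P)-G(y)}^2\big).
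\]
This shows that $\inner{F(P)}{G(y)}$ is an unbiased estimate of the kernel density $\frac1{|P|}\sum_{x\in P}K(x,y)$, with standard deviation at most $2\eps$. The expected query time is $O(\nnz(y)+\eps^{-2}\log\frac1\eps)$. At constant failure probability, the corresponding bound of~\cite{MSW26} is $O(d\log d+\eps^{-2}\log^2d)$.

\subsection{Other Radial Kernels}
By Schoenberg's theorem~\cite{Sch38}, a continuous normalized radial kernel that is positive definite in every dimension has the form
\[
K_\mu(x,y)=\int_0^\infty e^{-t\norm{x-y}^2}\,d\mu(t)
\]
for a probability measure $\mu$. We assume that $\int(t^c+t^{-c})\,d\mu<\infty$ for some $c>0$. This holds for the Cauchy and rational quadratic kernels, where $\mu$ is a gamma distribution. It also holds for the Mat\'ern kernels, including the Laplace kernel $e^{-\norm{x-y}}$, where $\mu$ is an inverse gamma distribution.

\begin{corollary}
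For each such $\mu$ and all $\eps,\alpha\in(0,1/2]$, there is an oblivious sketch satisfying \eqref{eq:goal} for $K_\mu$ on all of $\R^d$, with expected time $O_\mu(\ell^3\,\nnz(x)+\frac{\ell^4}{\eps^2}\log\frac\ell\eps)$ per point.
\end{corollary}
\begin{proof}
By Markov's inequality, all but $\alpha/16$ of the mass of $\mu$ lies in $O_\mu(\ell)$ dyadic intervals $[a,2a)$. Discard the rest. On one such interval, and for any $r\ge0$, the Taylor polynomial of $t\mapsto e^{-tr}$ of degree $p-1$ about $3a/2$ has error at most $e^{-ar}(ar/2)^p/p!\le2^{-p}$. By Carath\'eodory's theorem, the restriction of $\mu$ to the interval has the same moments of order $0,\dots,p-1$ as some nonnegative measure with at most $p+1$ atoms in $[a,2a]$.

Take $p=\lceil\log_2(32/\alpha)\rceil$. We obtain $O_\mu(\ell^2)$ atoms $t_i$, with weights $c_i\ge0$ of sum at most one, such that
\[
\Big|K_\mu(x,y)-\sum_ic_iK(\sqrt{t_i}\,x,\sqrt{t_i}\,y)\Big|\le\alpha/8\qquad\text{for all }x,y .
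\]
Concatenate the vectors $\sqrt{c_i}\,G(\sqrt{t_i}\,x)$, where $G$ comes from Lemma~\ref{lem:var} with $s=\lceil12\ln(1/\alpha)\rceil$ and accuracy $\eps'=\eps/20$. The mean of the resulting estimate is within $\alpha/2$ of $\mathtt D^2_{K_\mu}(P,Q)$. By the triangle inequality in $L^2$, its standard deviation is at most $\eps'(\mathtt D^2_{K_\mu}(P,Q)+5\alpha)$. Chebyshev's inequality at four standard deviations gives \eqref{eq:goal}.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AKK20} T.~D. Ahle, M.~Kapralov, J.~B.~T. Knudsen, R.~Pagh, A.~Velingker, D.~P. Woodruff and A.~Zandieh. Oblivious sketching of high-degree polynomial kernels. \emph{SODA}, 2020. arXiv:1909.01410.
\bibitem{AKM17} H.~Avron, M.~Kapralov, C.~Musco, C.~Musco, A.~Velingker and A.~Zandieh. Random Fourier features for kernel ridge regression: approximation bounds and statistical guarantees. \emph{ICML}, 2017.
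\bibitem{BRS11} Y.~Bartal, B.~Recht and L.~J. Schulman. Dimensionality reduction: beyond the Johnson--Lindenstrauss bound. \emph{SODA}, 2011.
\bibitem{CCF02} M.~Charikar, K.~Chen and M.~Farach-Colton. Finding frequent items in data streams. \emph{ICALP}, 2002.
\bibitem{CP17} D.~Chen and J.~M. Phillips. Relative error embeddings of the Gaussian kernel distance. \emph{ALT}, 2017.
\bibitem{CJWW23} K.~Cheng, S.~H.-C. Jiang, L.~Wei and Z.~Wei. On the relative error of random Fourier features for preserving kernel distance. \emph{ICLR}, 2023.
\bibitem{DR93} A.~Dutt and V.~Rokhlin. Fast Fourier transforms for nonequispaced data. \emph{SIAM J. Sci. Comput.} 14, 1993.
\bibitem{DD26} S.~Dutta and K.~Dutta. Low-dimensional embeddings for Gaussian kernels on manifolds. arXiv:2609.15179, 2026.
\bibitem{EMM20} T.~Erd\'elyi, C.~Musco and C.~Musco. Fourier sparse leverage scores and approximate kernel learning. \emph{NeurIPS}, 2020.
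\bibitem{GBRSS12} A.~Gretton, K.~M. Borgwardt, M.~J. Rasch, B.~Sch\"olkopf and A.~Smola. A kernel two-sample test. \emph{JMLR} 13, 2012.
\bibitem{HZA22} I.~Han, A.~Zandieh and H.~Avron. Random Gegenbauer features for scalable kernel methods. \emph{ICML}, 2022.
\bibitem{Hoe48} W.~Hoeffding. A class of statistics with asymptotically normal distribution. \emph{Ann. Math. Statist.} 19, 1948.
\bibitem{LSS13} Q.~Le, T.~Sarl\'os and A.~Smola. Fastfood: approximating kernel expansions in loglinear time. \emph{ICML}, 2013.
\bibitem{MSW26} S.~Mahabadi, S.~Silwal and T.~Wagner. Random Fourier features in near-linear time. arXiv:2610.14751, 2026.
\bibitem{MMB64} G.~Marsaglia, M.~D. MacLaren and T.~A. Bray. A fast procedure for generating normal random variables. \emph{Comm. ACM} 7, 1964.
\bibitem{MBC79} M.~D. McKay, R.~J. Beckman and W.~J. Conover. A comparison of three methods for selecting values of input variables in the analysis of output from a computer code. \emph{Technometrics} 21, 1979.
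\bibitem{MW17} C.~Musco and D.~P. Woodruff. Is input sparsity time possible for kernel low-rank approximation? \emph{NIPS}, 2017.
\bibitem{Nel73} E.~Nelson. The free Markoff field. \emph{J. Funct. Anal.} 12, 1973.
\bibitem{OD14} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem{Pag13} R.~Pagh. Compressed matrix multiplication. \emph{ACM Trans. Comput. Theory} 5, 2013.
\bibitem{PT20} J.~M. Phillips and W.~M. Tai. The GaussianSketch for almost relative error kernel distance. \emph{APPROX/RANDOM}, LIPIcs 176, 12:1--12:20, 2020. arXiv:1811.04136.
\bibitem{RR07} A.~Rahimi and B.~Recht. Random features for large-scale kernel machines. \emph{NIPS}, 2007.
\bibitem{Sch38} I.~J. Schoenberg. Metric spaces and completely monotone functions. \emph{Ann. of Math.} 39, 1938.
\bibitem{SWYZ21} Z.~Song, D.~P. Woodruff, Z.~Yu and L.~Zhang. Fast sketching of polynomial kernels of polynomial degree. \emph{ICML}, 2021.
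\bibitem{TZ12} M.~Thorup and Y.~Zhang. Tabulation-based 5-independent hashing with applications to linear probing and second moment estimation. \emph{SIAM J. Comput.} 41, 2012.
\bibitem{Wag26} T.~Wagner. New bounds for kernel sums via fast spherical embeddings. arXiv:2605.01263, 2026.
\bibitem{WZ20} D.~P. Woodruff and A.~Zandieh. Near input sparsity time kernel embeddings via adaptive sampling. \emph{ICML}, 2020.
\bibitem{WZ22} D.~P. Woodruff and A.~Zandieh. Leverage score sampling for tensor product matrices in input sparsity time. \emph{ICML}, 2022.
\end{thebibliography}

\appendix
\section{Spectral Approximation and Kernel PCA}\label{sec:pca}
Let $X$ consist of $n\ge2$ points of $\R^d$, and let $\sigma_1\ge\cdots\ge\sigma_n$ be the eigenvalues of $K_X$. The statistical dimension is $s_\lambda(K_X)=\sum_i\sigma_i/(\sigma_i+\lambda)$. Given a sketch $G$, let $Z$ be the real matrix with rows $G(x)$, $x\in X$.

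\begin{theorem}\label{thm:spectral}
Let $\eps,\lambda_0\in(0,1/2]$ and $r\ge1$. There is a \SumS, with $s=O(\log\frac n{\lambda_0})$ and output dimension $O(r^2/\eps^2)$, that has the following property. For each $X$ of size $n$ and each $\lambda\ge\lambda_0$ with $s_\lambda(K_X)\le r$, with probability at least $9/10$,
\[
(1-\eps)(K_X+\lambda I)\preceq ZZ^T+\lambda I\preceq(1+\eps)(K_X+\lambda I).
\]
The matrix $Z$ is computed in expected time $O(s\,\nnz(X)+n\frac{r^2s^2}{\eps^2}\log\frac{rs}\eps)$.
\end{theorem}
\begin{proof}
Use Lemma~\ref{lem:var} with accuracy $\eps'=\eps/(7r)$, $\alpha=\lambda_0/n^2$ and $s=\lceil12\ln(1/\alpha)\rceil$. Let $M=ZZ^T-K_X$. Since $\norm w_1^2\le n\norm w_2^2$, every fixed $w$ satisfies
\[
\big(\E(w^TMw)^2\big)^{1/2}\le\eps'\,w^T\big(K_X+\tfrac\lambda nI\big)w .
\]
Let $u_1,\dots,u_n$ be orthonormal eigenvectors of $K_X$, and put $a_i=u_i/\sqrt{\sigma_i+\lambda/n}$. Apply the last bound to $w=a_i\pm a_j$. Polarization and the parallelogram law give $\E(a_i^TMa_j)^2\le\eps'^2$ for all $i,j$. Therefore
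\[
\E\norm{(K_X+\lambda I)^{-1/2}M(K_X+\lambda I)^{-1/2}}_F^2\le\eps'^2\Big(\sum_i\frac{\sigma_i+\lambda/n}{\sigma_i+\lambda}\Big)^2\le\eps'^2(r+1)^2<\frac{\eps^2}{10}.
\]
By Markov's inequality, this matrix has Frobenius norm, and hence operator norm, at most $\eps$ with probability at least $9/10$. The running time follows from \eqref{eq:time}.
\end{proof}

The passage from spectral approximation to PCA is known; see~\cite{MW17}. We include a short proof.

\begin{theorem}\label{thm:pca}
Let $\eps,\alpha\in(0,1/2]$ and $1\le k\le n$. Write $K_X=B_XB_X^T$, and let $[B_X]_k$ be a best rank-$k$ approximation of $B_X$. From an oblivious sketch of $X$, one can compute $V\in\R^{n\times k}$ with orthonormal columns such that, with probability at least $9/10$,
\[
\norm{B_X-VV^TB_X}_F^2\le(1+\eps)\norm{B_X-[B_X]_k}_F^2+\alpha .
\]
The total expected time is $O(s\,\nnz(X)+n\frac{k^2s^2}{\eps^2}\log\frac{ks}\eps+n\frac{k^4}{\eps^4})$, where $s=O(\log\frac n\alpha)$.
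\end{theorem}
\begin{proof}
Let $\mathsf{opt}=\sum_{i>k}\sigma_i=\norm{B_X-[B_X]_k}_F^2$ and $\lambda=(\mathsf{opt}+\alpha)/k$. Then $s_\lambda(K_X)\le k+\mathsf{opt}/\lambda\le2k$. Apply Theorem~\ref{thm:spectral} with $\lambda_0=\alpha/k$, $r=2k$ and accuracy $\eps'=\eps/5$; the algorithm does not need to know $\lambda$. Let $V$ hold the top $k$ left singular vectors of $Z$, which take time $O(nk^4/\eps^4)$ to find.

Let $\Pi=VV^T$ and $\mathsf{cost}=\Tr((I-\Pi)K_X)=\norm{B_X-VV^TB_X}_F^2$. Let $\Pi^*$ project onto the top $k$ eigenvectors of $K_X$, and let $\Pi'$ project onto the sum of the ranges of $\Pi$ and $\Pi^*$. Put $M=ZZ^T-K_X$. Since $\Tr(ZZ^T\Pi)\ge\Tr(ZZ^T\Pi^*)$,
\[
\mathsf{cost}-\mathsf{opt}\le\Tr(M(\Pi-\Pi^*))=\Tr(M(\Pi'-\Pi^*))-\Tr(M(\Pi'-\Pi)).
\]
Both $\Pi'-\Pi^*\preceq I-\Pi^*$ and $\Pi'-\Pi\preceq I-\Pi$ are orthogonal projections of rank at most $k$. On the event $\pm M\preceq\eps'(K_X+\lambda I)$, we therefore get
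\[
\mathsf{cost}-\mathsf{opt}\le\eps'(\mathsf{opt}+\mathsf{cost}+2k\lambda)=\eps'(\mathsf{cost}+3\,\mathsf{opt}+2\alpha).
\]
Rearranging gives $\mathsf{cost}-\mathsf{opt}\le\frac{\eps'}{1-\eps'}(4\,\mathsf{opt}+2\alpha)\le\eps\,\mathsf{opt}+\alpha$.
\end{proof}

\end{document}
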